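# WHERE GLUING STOPS: THE EXACT REACH OF LOCALIZATION IN GENERATION WITH A VERIFIER

Claude

*Autonomous unpublished manuscript*

## Abstract

*Flood and Harvest* proves that verification localizes. In a countable model, a task judged in the limit that can be solved in each formal world separately can be solved in all of them at once, using one verifier query per round. We determine how far countability can be relaxed, for deterministic generators that output one statement per round. Let $X$ be a class of formal worlds that share infinitely many valid statements. First, plain generation in the limit is the hardest task to localize. Either every task judged in the limit localizes over $X$, or some model over $X$ is generatable in each formal world and yet forces every verifier-assisted generator, on some instance, to miss the target at an upper rate of at least $1/2$. The second case first occurs at $\mathfrak q_0$ formal worlds, the least size of a set of reals that is not a Q-set. Whether verification localizes for $\aleph_1$ formal worlds is therefore independent of ZFC. Second, fix any unbounded budget on verifier queries. All tasks then localize over $X$ exactly when $X$ is countable, while generation first fails at $\min\{\mathfrak q_0,\mathrm{add}(\mathcal N)\}$ formal worlds, however fast or slowly the budget grows. We also find the thresholds for two tamer kinds of model, and give a countable model in which the gluing cannot be done computably.

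| Task and models | Finitely many queries per round | Any fixed unbounded query budget |
|---|---|---|
| All criteria judged in the limit | $\mathfrak q_0$ | $\aleph_1$ |
| Generation in the limit | $\mathfrak q_0$ | $\min\{\mathfrak q_0,\mathrm{add}(\mathcal N)\}$ |
| Generation, countable fibers | $\min\{\mathfrak c_\sigma,\mathfrak b\}$ | $\min\{\mathfrak c_\sigma,\mathrm{add}(\mathcal N)\}$ |
| Generation, Borel choice of fiber generators | $\mathfrak b$ | $\mathrm{add}(\mathcal N)$ |

Table 1: **The thresholds.** Each entry is the least number of formal worlds in a model where every fiber is solvable and the whole is not. Generators are deterministic and output single statements. The entries hold for complete and for partial records. Section 2 defines the cardinals.

## 1 Introduction

Suppose we know how to generate valuable mathematics once we are told which statements are valid. Is a proof checker an adequate substitute for being told? It will decide the validity of any statement we submit, but at any moment we have submitted only finitely many.

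*Flood and Harvest* (Anonymous, 2026; FH below) answers yes for countable models. Its Theorem 3.1 takes one generator for each candidate formal world and glues them into a single verifier-assisted generator. The result covers every success criterion that ignores finitely many outputs. The proof walks down a list of the candidates until it reaches the true one.

That proof needs a list of all possible accounts of validity. Without a list the formal world cannot be identified. But generation is known to be easier than identification (Kleinberg & Mullainathan, 2024), so one may hope that generators can still be glued. We find exactly when they can.

**An unlisted world can defeat every output.** Let the valuable statements be either all valid statements or the valid statements on one topic, and let validity within the topic be unknown. Each formal world has a generator that never errs. Yet every verifier-assisted generator has an instance on which none of its outputs is valuable (Proposition 3.1).

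**Generation is the hardest task to glue.** Take any class of formal worlds with infinitely many valid statements in common. If plain generation glues over it, then so does every criterion judged in the limit (Theorem 4.1). It is even enough that the miss rate can always be kept below one half. The proof turns any generator that is right in most rounds into a procedure for reading an arbitrary function of the formal world. This places the first failure at the cardinal $\mathfrak q_0$, and ZFC cannot decide whether localization survives at $\aleph_1$ formal worlds (Corollary 4.3).

**A query budget matters, but its growth rate does not.** With one query per round, or any other fixed unbounded budget, the full theorem of FH holds for no uncountable class of this kind. Generation alone glues below $\min\{\mathfrak q_0,\mathrm{add}(\mathcal N)\}$ under arbitrarily slow budgets. At $\mathrm{add}(\mathcal N)$ formal worlds, each budget is defeated by a model that forces miss rate one (Theorem 5.1).

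**What is new.** The contributions are the reduction behind Theorem 4.1, gluing under a query budget with its converse, and the thresholds of Table 1. We claim no new set theory. The cardinals enter through theorems of Banakh (2019) and Bartoszyński (1984), stated below.

## 2 Worlds, misses, and small cardinals

**Worlds and records.** We use the protocol of FH without its countability assumption. The universe is $U=\{x_1\prec x_2\prec\cdots\}$. A *model* is a set of pairs $(F,H)$ with $H\subseteq F\subseteq U$ and $H$ infinite. Here $F$ is the *formal world* of valid statements and $H$ is the *target* of valuable ones. The pairs with a given $F$ form its *fiber*. A model is *over* $X$ if $X$ is its set of formal worlds. A *base* of $X$ is an infinite set contained in every $F\in X$.

An instance consists of a pair $(F,H)$ and a *record*, which is a repetition-free enumeration $w_1,w_2,\dots$ of an infinite $C\subseteq H$. The complete protocol requires $C=H$, and the partial protocol does not. Unless we say otherwise, results hold in both.

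In round $t$ the generator sees $w_t$, makes finitely many queries to $\mathbf 1_F$, and outputs $a_t\notin S_t=\{w_1,\dots,w_t\}$. As in FH, it may repeat its own unobserved outputs. Generators are deterministic and need not be computable.

An *ordinary* generator makes no queries. We regard it as a function $\Gamma$ on all *histories*, the finite repetition-free sequences, with $\Gamma(\tau)$ not occurring in $\tau$. After numbering histories and statements, $\Gamma$ is a point of $\mathbb N^{\mathbb N}$.

**Criteria.** A round is a *miss* if $a_t\notin H$, that is, if its output is trivia or invalid. The *miss rate* of a run is the limit superior of the fraction of misses among the first $T$ rounds. *Generation* asks for finitely many misses. A criterion is *judged in the limit* if it is invariant under changing finitely many outputs.

A criterion *glues over $X$* if, in every model over $X$, successful ordinary generators for the separate fibers imply a successful verifier-assisted generator for the model. The converse always holds, since a fixed oracle can be built into the generator. Localization is therefore a question about gluing alone.

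**Topology.** Write $F|m$ for the verifier's answers on $x_1,\dots,x_m$, and $[F|m]$ for the set of worlds in $X$ that give the same answers. These sets are the basic neighborhoods of $X$. Anything computed with finitely many queries is locally constant in $F$.

A function $f:X\to\mathbb N^{\mathbb N}$ is *$\sigma$-continuous* if $X$ is a countable union of sets on each of which the restriction of $f$ is continuous. It is *piecewise continuous* if these sets can be chosen closed in $X$. The space $X$ is a *Q-set* if each of its subsets is $F_\sigma$, a countable union of sets closed in $X$.

**Cardinals.** Four cardinals between $\aleph_1$ and $\mathfrak c=2^{\aleph_0}$ appear:

- $\mathfrak q_0$ is the least size of a subset of Cantor space that is not a Q-set.
- $\mathfrak c_\sigma$ is the least size of such a subset carrying a function that is not $\sigma$-continuous.
- $\mathfrak b$ is the least size of a family in $\mathbb N^{\mathbb N}$ that no single function eventually dominates.
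- $\mathrm{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null.

ZFC proves $\mathfrak q_0\le\min\{\mathfrak c_\sigma,\mathfrak b\}$ and $\mathrm{add}(\mathcal N)\le\mathfrak b$, and under Martin's axiom all four equal $\mathfrak c$ (Blass, 2010; Banakh et al., 2014; Banakh, 2019).

**Fact 2.1** (Banakh, 2019, Theorems 1 and 2)**.** If $|X|<\mathfrak q_0$, every $f:X\to\mathbb N^{\mathbb N}$ is piecewise continuous. If $|X|<\mathfrak b$, every Borel $f:X\to\mathbb N^{\mathbb N}$ is piecewise continuous.

**Fact 2.2** (Bartoszyński, 1984; see Blass, 2010, §5)**.** Let $h(n)\ge1$ tend to infinity. Say that sets $\Sigma_n$ *capture* $g\in\mathbb N^{\mathbb N}$ if $g(n)\in\Sigma_n$ for all large $n$. Then $\mathrm{add}(\mathcal N)$ is the least size of a family whose members cannot all be captured by one sequence with $|\Sigma_n|\le h(n)$.

To build examples, split $U$ into infinite decidable sets $W_0$ and $V$, and put $F_Y=W_0\cup Y$ for $Y\subseteq V$. These worlds form a Cantor space with base $W_0$. Those with $Y$ infinite form a copy of $\mathbb N^{\mathbb N}$.

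**Reading a function from the verifier.** The positive results start from Gold's (1967) identification by enumeration, applied to closed sets of worlds.

**Lemma 2.3** (Reading)**.** Let $f:X\to\mathbb N^{\mathbb N}$ be piecewise continuous. There is a procedure that, given $n$ and an oracle $F\in X$, queries a finite initial segment of $U$ and returns $f(F')(n)$ for some $F'\in X$. For each $F$, the returned value equals $f(F)(n)$ for all large $n$.

*Proof.* Let $C_1,C_2,\dots$ be the closed pieces. Let $i(m)$ be the least $i$ such that $C_i$ meets $[F|m]$. Stop at the first $m\ge n$ for which $f(\cdot)(n)$ is constant on $C_{i(m)}\cap[F|m]$, and return that constant.

Let $i^*$ be least with $F\in C_{i^*}$. The earlier pieces are closed and omit $F$, so $i(m)=i^*$ for all $m$ from some $m_0$ on. Continuity on $C_{i^*}$ makes the procedure stop. If $n\ge m_0$, the set on which it stops contains $F$, so the value is correct. □

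**Corollary 2.4.** Fix a criterion judged in the limit. If the fibers have successful generators $\Gamma_F$ and $F\mapsto\Gamma_F$ is piecewise continuous, then some verifier-assisted generator succeeds on the model.

*Proof.* On history number $n$, run the procedure with input $n$ and output its answer, which is legal. The histories along a run are distinct, so the outputs eventually agree with those of $\Gamma_F$. □

## 3 A topic that may run out

The *topic model* contains $(F_Y,F_Y)$ for every $Y\subseteq V$, and $(F_Y,Y)$ for every infinite $Y\subseteq V$. Each fiber has at most two targets, and they are nested. Outputting the least unobserved point of the smallest one never misses.

**Proposition 3.1.** Consider the topic model with complete records.

(a) Every verifier-assisted generator misses in every round of some instance.

(b) On the countable submodel with $Y$ decidable, every fiber has a computable generator without misses, but (a) holds for every computable verifier-assisted generator.

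(c) Generation is impossible on some submodel with $\mathfrak b$ formal worlds.

*Proof.* Fix a generator $G$. For finite $Z\subseteq V$, show it the increasing listing of $Z$ with oracle $F_Z$. This begins an instance with target $F_Z$, so these rounds terminate. Choose a nondecreasing $h$ with $h(n)\ge n$ that bounds the index of every point queried or output in these runs, over all $Z\subseteq V\cap\{x_1,\dots,x_n\}$.

Now take the pair $(F_Y,Y)$ with its increasing record. Call the gap between consecutive points $x_n\prec x_{n'}$ of $Y$ *long* if $n'>h(n)$. At a long gap, put $Z=Y\cap\{x_1,\dots,x_n\}$. The oracles $F_Y$ and $F_Z$ agree through $x_{h(n)}$, so the two runs agree through the round that presents $x_n$. That round's output lies in $\{x_1,\dots,x_{h(n)}\}\setminus Z$, and is a miss.

For (a), choose $Y$ with every gap long. For (b), a computable $G$ gives a computable $h$, and hence a decidable such $Y$.

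For (c), let $n_j$ be the index of the $j$th point of $Y$. If only finitely many gaps are long, then $n_j\le h^{(j)}(j)$ for all large $j$, where $h^{(j)}$ is the $j$th iterate. Keep all finite $Y$, together with $\mathfrak b$ infinite ones whose sequences $(n_j)$ form an unbounded family. For every $G$, one of them has infinitely many long gaps. □

FH make no claim that their gluing is effective, and (b) shows that in general it cannot be. The obstacle is that the right generator depends on whether the topic is infinite. The next section shows that every property of a formal world can be made to matter in this way.

## 4 Generation is the hardest task to glue

**Theorem 4.1** (Characterization)**.** Let $X$ have a base. The following are equivalent.

(a) Every criterion judged in the limit glues over $X$.

(b) Generation glues over $X$.

(c) Every model over $X$ whose fibers admit generation from partial records has a verifier-assisted generator with miss rate below $1/2$ on every complete record.

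(d) Every function $X\to\mathbb N^{\mathbb N}$ is piecewise continuous.

The implications (a)⇒(b)⇒(c) are immediate, and Corollary 2.4 gives (d)⇒(a). The remaining implication is Lemma 4.2 below.

### 4.1 Probes and votes

Identify the base $W$ with the set of nonempty finite sequences of natural numbers, called *nodes*. For $g\in\mathbb N^{\mathbb N}$, let $g|k$ be its initial segment of length $k$, and let $B_g=\{g|k:k\ge1\}$ be its branch. Given $f:X\to\mathbb N^{\mathbb N}$, define

$$\mathcal P_f=\{(F,H):\ F\in X,\ H\subseteq W,\ B_{f(F)}\setminus H\text{ is finite}\}.$$

Each fiber admits generation from partial records: in round $t$, output the shortest unobserved node of $B_{f(F)}$ of length at least $t$.

Fix a verifier-assisted generator $G$ for $\mathcal P_f$. Since $W$ is a target in every fiber, $G$ is defined on every history in $W$ under every oracle in $X$. All histories in this section lie in $W$.

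Let $E\subseteq W$ be finite, and let $\tau$ be a history of length $\ell$. The *$E$-probe after $\tau$* consists of $(\ell+1)^2$ further rounds. Each presents the least point of $W\setminus E$ that has been neither presented nor output in any earlier round.

The *vote* $v_F(E,\tau)$ is the longest sequence that is an initial segment of the output in more than half of the probe's rounds, when the oracle is $F$. It is empty if there is no such sequence. Any two majorities share a round, so the vote is well defined. It is locally constant in $F$, and its definition does not refer to $f$.

**The guided run.** Fix $F$, write $g=f(F)$, and let $\sigma$ be a history avoiding $E$. Starting from $\sigma$, carry out stages $k=1,2,\dots$. Stage $k$ presents $g|k$, unless that node is in $E$ or has already been presented, and then performs an $E$-probe. The presented points form a target $H\supseteq B_g\setminus E$, so this is a complete record.

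An output is unobserved when it is made, and no probe presents it afterwards. A probe's output can therefore be valuable only if a later stage presents it as a node of the branch. Hence

$$\text{every valuable output of the $k$th probe equals $g|j$ for some $j>k$.}\tag{1}$$

### 4.2 The reduction

**Lemma 4.2.** If $G$ has miss rate below $1/2$ on every complete record in $\mathcal P_f$, then $f$ is piecewise continuous.

*Proof.* Call two sequences *comparable* if one extends the other. For a finite $E$ and a history $\sigma$ avoiding $E$, let $C(\sigma,E)$ be the set of $F\in X$ whose votes $v_F(E,\tau)$ are pairwise comparable, as $\tau$ ranges over the histories that extend $\sigma$ and avoid $E$. Votes are locally constant, so these countably many sets are closed. We show that they cover $X$ and that $f$ is continuous on each.

*Step 1: the sets cover $X$.* Suppose $F$ lies in none of them, and put $g=f(F)$. We build increasing histories $\sigma_k$ and increasing finite sets $E_k$, both initially empty, with $E_k$ disjoint from $\sigma_k$ and from $B_g$.

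Since $F\notin C(\sigma_k,E_k)$, two of the corresponding votes are incomparable. One of them, say $v_F(E_k,\tau)$, is not an initial segment of $g$. So in more than half of the rounds of that probe, the output is a node outside $B_g$. None of these nodes has been presented by the end of the probe. Add them to $E_k$ to form $E_{k+1}$. Let $\sigma_{k+1}$ consist of $\tau$, then the observations of the probe, and then $g|(k+1)$ if it has not yet appeared.

The union of the $\sigma_k$ is a complete record of a target that contains $B_g$ and avoids every $E_k$. A chosen probe that follows a history of length $\ell$ ends in round $\ell+(\ell+1)^2$ and contains more than $(\ell+1)^2/2$ misses. Since $\ell\to\infty$, the miss rate is at least $1/2$, a contradiction.

*Step 2: correct votes of every length occur.* Fix any $F$ and any $(\sigma,E)$, and consider the guided run. For some $\delta>0$ and all large $T$, it has at most $(1/2-\delta)T$ misses by round $T$. For large $\ell$,

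$$(1/2-\delta)\big(\ell+(\ell+1)^2\big)<(\ell+1)^2/2.$$

So in every late probe, more than half of the outputs are valuable. By (1), for each $k$ there is a $\tau$, extending $\sigma$ and avoiding $E$, whose vote extends $f(F)|k$.

*Step 3: $f$ is continuous on $C(\sigma,E)$.* Let $F\in C(\sigma,E)$, fix $k$, and take $\tau$ from Step 2. Every $F'\in C(\sigma,E)$ close enough to $F$ has the same vote at $\tau$, and that vote extends $f(F)|k$. By Step 2 applied to $F'$, some vote of $F'$ extends $f(F')|k$. These two votes are comparable, so $f(F')|k=f(F)|k$. □

This proves Theorem 4.1. The constant in the lemma is optimal. If $f$ takes only two values, alternating the two fiber generators gives miss rate at most $1/2$, however discontinuous $f$ is.

### 4.3 The threshold

**Corollary 4.3.**

(a) Every criterion judged in the limit glues over every class of fewer than $\mathfrak q_0$ formal worlds.

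(b) Some model with $\mathfrak q_0$ formal worlds admits generation in each fiber, yet every verifier-assisted generator has miss rate at least $1/2$ on some complete record.

(c) If $X$ has a base and is a Borel subset of $2^U$, generation glues over $X$ exactly when $X$ is countable.

(d) If ZFC is consistent, it neither proves nor refutes that generation glues over all classes of $\aleph_1$ formal worlds. The same holds for all criteria judged in the limit taken together.

*Proof.* Fact 2.1 and Corollary 2.4 give (a).

A piecewise continuous function with two values splits each closed piece into two closed sets. Condition (d) of Theorem 4.1 therefore makes $X$ a Q-set. Choosing a non-Q-set of size $\mathfrak q_0$ among the worlds $F_Y$ gives (b).

A space $X$ has at most $\mathfrak c$ subsets of type $F_\sigma$, so a Q-set satisfies $2^{|X|}\le\mathfrak c$. An uncountable Borel set has size $\mathfrak c$, which gives (c).

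For (d), the continuum hypothesis implies $\mathfrak q_0=\aleph_1$, while Martin's axiom with $\mathfrak c>\aleph_1$ implies $\mathfrak q_0>\aleph_1$. □

The fibers of $\mathcal P_f$ are large. For the harvesting task of FH, the same threshold is reached with one target per formal world. Call a run a *free harvest* if it has finitely many misses and outputs all but finitely many points of $H\setminus C$. This criterion is judged in the limit.

**Proposition 4.4.** In the partial protocol, free harvest fails to glue on a model with $\mathfrak q_0$ formal worlds, singleton fibers, and only two distinct targets.

*Proof.* Let $X$ have a base and size $\mathfrak q_0$, and let $A\subseteq X$ not be $F_\sigma$. Take infinite sets $K\subset K'$ in the base, with $K'\setminus K$ infinite. Give $F$ the target $K$ if $F\in A$, and $K'$ otherwise. In each fiber, outputting the least point of the target that is neither observed nor already output is a free harvest.

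Suppose a verifier-assisted generator succeeds. Let $a_t(F)$ be its outputs on the increasing record of $K$, which is legal in every world. If $F\in A$, they eventually lie in $K$. If $F\notin A$, infinitely many lie in $K'\setminus K$. Thus $A=\bigcup_n\bigcap_{t\ge n}\{F:a_t(F)\in K\}$ is $F_\sigma$, a contradiction. □

In this model validity determines value completely. Even so, harvesting in every world forces infinitely many misses in some world.

## 5 The query budget

The generator of Corollary 2.4 may make very many queries in one round. Fix a nondecreasing unbounded $q:\mathbb N\to\mathbb N$. A criterion glues *within budget $q$* if the glued generator can be required to make at most $q(T)$ queries in the first $T$ rounds of every instance. FH achieve $q(T)=T$ on countable models.

**Theorem 5.1** (Gluing within a budget)**.** Let $X$ have a base, and let $q$ be nondecreasing and unbounded.

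(a) Generation glues over $X$ within budget $q$ if and only if it glues over $X$ and $|X|<\mathrm{add}(\mathcal N)$.

(b) If $|X|\ge\mathrm{add}(\mathcal N)$, there is an $f$ such that every generator within budget $q$ has miss rate $1$ on some complete record in $\mathcal P_f$.

(c) All criteria judged in the limit glue over $X$ within budget $q$ if and only if $X$ is countable.

### 5.1 Few queries suffice

A fiber generator faces infinitely many possible histories in a single round, and a bounded number of queries cannot fetch its behavior on all of them. We first reduce that behavior to a finite table. We then reduce the possible tables to a short list.

**Lemma 5.2.** Suppose that each $\Gamma_F$ achieves generation on its fiber, that $F\mapsto\Gamma_F$ is piecewise continuous, and that $|X|<\mathrm{add}(\mathcal N)$. Then the model admits generation within budget $q$.

*Proof. Finite tables.* Given an ordinary generator $\Gamma$, maintain a simulated history $\tau$, initially empty. In round $t$:

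1. Append, in increasing order, the points of $S_t\cap\{x_1,\dots,x_t\}$ that are not yet in $\tau$.
2. While $\Gamma(\tau)\in S_t$, append $\Gamma(\tau)$.
3. Output $\Gamma(\tau)$.

The history $\tau$ is repetition-free and stays inside $S_t$. So the loop ends, and the output is unobserved. By step 1, the simulated histories grow to an enumeration of $C$, which is a legal record for the same target. If $\Gamma$ achieves generation, so does this simulation.

Let $R_T$ be the set of histories of length at most $T$ that are built by appending, at each step, either one of $x_1,\dots,x_T$ or the current value of $\Gamma$. This set is finite. On every record, it contains each history consulted in the first $T$ rounds. The finite table $\Gamma|R_T$ therefore determines those rounds, and it depends continuously on $\Gamma$.

*Short lists.* Choose rounds $t_1<t_2<\cdots$ with $q(t_k)\ge2^{k+1}$. Let $f(F)(k)$ encode the table of $\Gamma_F$ for $T=t_{k+1}$. Then $f$ is piecewise continuous. Let $u_k(F)$ be the finite string of answers that the procedure of Lemma 2.3 receives on input $k$.

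By Fact 2.2, there are sets $\Sigma_k$ of at most $2^k$ strings such that, for each $F\in X$, we have $u_k(F)\in\Sigma_k$ for all large $k$. Remove from $\Sigma_k$ every string that is not $u_k(F')$ for any $F'\in X$. The procedure is deterministic, so no remaining string properly extends another. Any two of them therefore disagree about some statement.

*The generator.* In round $t_k$, as long as two strings of $\Sigma_k$ remain, query a statement on which they disagree and discard the refuted one. A surviving string determines the value returned by the procedure, which is the table of some fiber generator. In each round $t\in[t_k,t_{k+1})$, rerun the simulation on $w_1,\dots,w_t$ with this table and give its last output. Before round $t_1$, or if $\Sigma_k$ is empty, output the least unobserved point.

For $T\in[t_k,t_{k+1})$, the number of queries so far is at most $\sum_{j\le k}2^j\le q(t_k)\le q(T)$. The true string $u_k(F)$ is never refuted. So for large $k$ it is the survivor, and it yields the table of $\Gamma_F$. From then on the outputs are those of the simulation of $\Gamma_F$. □

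### 5.2 No budget suffices at $\mathrm{add}(\mathcal N)$

**Lemma 5.3.** For every function $b\ge1$ there is a family $\mathcal F\subseteq\mathbb N^{\mathbb N}$ of size $\mathrm{add}(\mathcal N)$ with the following property. Suppose each node $s$ is assigned a set $\Lambda(s)$ of at most $b(|s|)$ nodes of length $|s|+1$. Then some $g\in\mathcal F$ has $g|(k+1)\notin\Lambda(g|k)$ for infinitely many $k$.

*Proof.* Take $\mathcal F$ from Fact 2.2 with $h(n)=(n+1)\,b(1)\cdots b(n)$. List the nodes as $s_0,s_1,\dots$. Given $\Lambda$, consider the nodes of length $n+1$ that can be reached from one of $s_0,\dots,s_n$ by zero or more steps of $\Lambda$. Let $\Sigma_n$ be the set of their last entries. Then $|\Sigma_n|\le h(n)$. These sets capture every $g$ that has $g|(k+1)\in\Lambda(g|k)$ for all large $k$, and some member of $\mathcal F$ is not captured. □

*Proof of Theorem 5.1.* **(b)** Put $T_0=0$ and $T_k=T_{k-1}+1+(T_{k-1}+2)^2$. A guided run with $\sigma$ and $E$ empty completes stage $k$ by round $T_k$. Apply Lemma 5.3 with $b(k)=T_k2^{q(T_k)}$, and choose $f:X\to\mathbb N^{\mathbb N}$ with range $\mathcal F$.

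Let $G$ be a generator for $\mathcal P_f$ within budget $q$. The first $k$ stages of its guided run depend only on $f(F)|k$ and on at most $q(T_k)$ answers. For a node $s$ of length $k$, the worlds with $f(F)|k=s$ therefore give at most $2^{q(T_k)}$ different $k$th probes. Let $\Lambda(s)$ consist of the initial segments of length $k+1$ of their outputs. Then $|\Lambda(s)|\le b(k)$.

By (1), a single valuable output in the $k$th probe puts $f(F)|(k+1)$ in $\Lambda(f(F)|k)$. Lemma 5.3 thus gives a world in which infinitely many probes consist entirely of misses. Its guided run has miss rate $1$.

**(a)** Necessity follows from (b). Sufficiency follows from Theorem 4.1 and Lemma 5.2.

**(c)** If $X$ is countable, query $x_1,x_2,\dots$ as the budget permits, and follow the generator of the first listed world that agrees with the answers. This is the argument of FH.

Let $X$ be uncountable with base $W$, and give every world the single target $W$. To each history $\tau$ and finite binary string $u$, assign a point $y(\tau,u)\in W$ outside $\tau$, injectively. For $\tau$ ending in $x_n$, set $\Gamma_F(\tau)=y(\tau,F|n)$. Take as the criterion eventual agreement with $\Gamma_F$. It is judged in the limit, and $\Gamma_F$ meets it on its fiber.

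Suppose $G$ succeeds within budget $q$. For each $F$ there is a history $\sigma_F$ in $W$ such that $G$ agrees with $\Gamma_F$ on all its extensions in $W$. Otherwise we could alternately extend to a disagreement and present the least missing point of $W$, obtaining a complete record on which $G$ fails.

Infinitely many worlds share the same $\sigma=\sigma_F$. Choose $2^{q(|\sigma|+1)}+1$ of them. Choose $x_n\in W$ outside $\sigma$, with $n$ so large that their strings $F|n$ are distinct. On the history $\sigma x_n$, the generator must give a different output in each of these worlds. Its budget allows at most $2^{q(|\sigma|+1)}$ different outputs, a contradiction. □

Theorem 5.1 and Corollary 4.3 give the first two rows of Table 1. Neither term of $\min\{\mathfrak q_0,\mathrm{add}(\mathcal N)\}$ can be dropped. It is consistent that $\mathfrak q_0<\mathrm{add}(\mathcal N)$ (Banakh et al., 2014, Theorem 4). It is also consistent that $\mathrm{add}(\mathcal N)<\mathfrak q_0$, as in the standard model of Martin's axiom for $\sigma$-centered orders (see Blass, 2010, §11).

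**Scope.** The positive results need single-statement outputs. A set-valued generator has only countably many possible outputs, one for each finite history and string of answers. Eventual sound coverage of a pair $(F,F)$ requires the output $F\setminus S_t$, which together with the history names $F$. That task therefore glues over no uncountable class.

## 6 Two tamer kinds of model

One may restrict either the size of the fibers or the way they vary with the formal world. Each restriction has its own thresholds.

**Theorem 6.1.** For generation, the least number of formal worlds at which gluing fails is:

(a) $\mathfrak b$, among models with successful fiber generators for which $F\mapsto\Gamma_F$ is Borel on $X$;

(b) $\min\{\mathfrak c_\sigma,\mathfrak b\}$, among models with countable fibers.

Within any fixed nondecreasing unbounded budget $q$, both statements hold with $\mathrm{add}(\mathcal N)$ in place of $\mathfrak b$.

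*Proof. Gluing in (a).* Below $\mathfrak b$, the map $F\mapsto\Gamma_F$ is piecewise continuous by Fact 2.1. Apply Corollary 2.4. In the budgeted case apply Lemma 5.2, using $\mathrm{add}(\mathcal N)\le\mathfrak b$.

*Gluing in (b).* For a list $(H_i)$ of infinite sets, the following generator has finitely many misses on every partial record of a listed target (Kleinberg & Wei, 2026; see the proof of Proposition C.4 in FH). In round $t$, take the largest $d\le t$ for which $\bigcap\{H_i:i\le d,\ S_t\subseteq H_i\}$ is infinite, and output the least unobserved point of that intersection. An empty intersection is read as $U$. This generator is a Borel function of the list.

Let $f(F)$ list the targets in the fiber of $F$. The space of such lists is homeomorphic to $\mathbb N^{\mathbb N}$. If $|X|<\mathfrak c_\sigma$, then $X=\bigcup_jX_j$ with $f$ continuous on each $X_j$. By Kuratowski's extension theorem (Kechris, 1995, Theorem 3.8), each restriction extends continuously to a $G_\delta$ set. Giving it a constant value elsewhere yields a Borel map $f_j$ on $2^U$.

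Merge the lists $f_1(F),f_2(F),\dots$ into one. The merged list is Borel in $F$ and includes every target of the true fiber. The generator above then supplies a Borel choice of $\Gamma_F$, and (a) applies.

*Failure at $\mathfrak b$.* The model of Proposition 3.1(c) has finite fibers and Borel fiber generators.

*Failure at $\mathfrak c_\sigma$.* Let $X$ have a base and size $\mathfrak c_\sigma$, and let $f$ not be $\sigma$-continuous. Give $F$ the single target $B_{f(F)}$, presented in order of length. A valuable output in round $k$ extends $f(F)|(k+1)$.

Suppose $G$ succeeds. For a node $s$, let $X_s$ be the set of worlds in which $f(F)$ extends $s$ and there is no miss from round $|s|$ on. These sets cover $X$. On $X_s$, for $k\ge|s|$, the node $f(F)|(k+1)$ is determined by $f(F)|k$ and finitely many answers. By induction $f$ is continuous on $X_s$, a contradiction.

*Failure at $\mathrm{add}(\mathcal N)$.* Take $\mathcal F$ from Lemma 5.3 with $b(k)=2^{q(k)}$. Let $X$ be a copy of $\mathcal F$ among the worlds $F_Y$, and let $f:X\to\mathcal F$ be the homeomorphism. Use the same singleton fibers and records. These fibers have Borel generators.

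Let $G$ obey the budget. For a node $s$ of length $k$, let $\Lambda(s)$ collect the initial segments of length $k+1$ of the round-$k$ outputs, over the worlds with $f(F)|k=s$. There are at most $2^{q(k)}$ of them. By Lemma 5.3, $G$ has infinitely many misses in some world. □

## 7 Related work

**Generation with a verifier.** Li et al. (2026a) study the nested model of valid and valuable statements. Theorem 3.1 of FH is the strongest localization result we know of, and it assumes a countable model. Charikar & Pabbaraju (2025) use the finiteness of each round's membership queries to rule out non-uniform generation. Proposition 3.1 exploits the same limitation against ordinary generation.

**Uncountable families.** Without a verifier, Li et al. (2026b) characterize generation for arbitrary families by finite witnesses. Their theorem decides whether a single fiber is solvable from complete records, whereas ours decides whether solvable fibers can be combined. Their normalization tests whether a simulated output has been observed, as does the simulation in Lemma 5.2.

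Hanneke et al. (2025) and Bai et al. (2026) give two generatable classes whose union is not generatable. The fibers of $\mathcal P_f$ adapt their idea of targets that contain a prescribed tail and are otherwise free. Panigrahi et al. (2026) build languages from branches of trees. Our probes avoid the generator's outputs in the manner of the racing record of Kleinberg & Wei (2026).

**Topology and independence.** The link between limiting inference and $F_\sigma$ sets is classical (Kelly, 1996). So is its link with piecewise continuity and computability (see Higuchi & Kihara, 2014), of which Lemma 2.3 is a form. The histories $\sigma_F$ in Theorem 5.1(c) are locking sequences (Blum & Blum, 1975). Ben-David et al. (2019) showed that a statistical learning problem can be independent of ZFC, using compression schemes.

## 8 Conclusion

The localization theorem of FH asserts that all limit criteria glue and that one query per round is enough. For classes with a base, the two assertions hold together only when there are countably many formal worlds. Dropping the query bound extends the theorem to fewer than $\mathfrak q_0$ formal worlds. Keeping a query bound and asking only for generation extends it to fewer than $\min\{\mathfrak q_0,\mathrm{add}(\mathcal N)\}$. Both bounds are exact, and ZFC does not decide whether either admits an uncountable class.

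Two questions remain open. We do not know whether some model with $\mathfrak q_0$ formal worlds forces a miss rate above $1/2$. We also do not know whether the thresholds change for randomized generators facing oblivious records.
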